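# Scores determine the convergence speed of Zermelo-type iterations on round-robin data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the Bradley–Terry model depends on the outcomes only through the score, or number of wins, of each object. Zermelo's algorithm shares this property, but Newman's faster iterations do not, so data sets with the same likelihood can converge at different speeds. We ask how large the difference can be. For a round-robin tournament, we show that the number of asynchronous passes needed to halve the local error equals, up to absolute constants, an explicit function of the scores. This holds for all outcomes, all update orderings and any dynamic range, with no statistical assumption. In particular, the fitted model predicts the speed however badly it fits the data. The worst case over tournaments on $n$ objects is $\Theta(n^3)$ passes for both Newman's and Zermelo's algorithms. If each pair meets at most $L$ times and each object misses at most $\Delta$ opponents, data sets with the same likelihood differ in speed by a factor of at most $(2L)^{O(\Delta+1)}$. The exponential dependence on $\Delta$ is necessary.

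## 1 Introduction

Paired comparisons among $n\ge3$ objects are recorded in a table $\mathbf W=(w_{ij})$, where $w_{ij}$ counts the wins of $i$ over $j$. The Bradley–Terry (BT) model [1, 14] gives object $i$ a strength $\pi_i>0$ and lets it beat $j$ with probability $\pi_i/(\pi_i+\pi_j)$. In terms of the *design* $m_{ij}=w_{ij}+w_{ji}$ and the *scores* $s_i=\sum_jw_{ij}$, the log-likelihood is

$$\Lambda(\pi)=\sum_i s_i\log\pi_i-\sum_{i<j}m_{ij}\log(\pi_i+\pi_j).$$

The scores are thus a sufficient statistic [2]. If $\mathbf W$ is strongly connected, the maximum likelihood estimator (MLE) $\widehat\pi$ exists and is unique up to scale [3].

Newman [9] proposed computing the MLE by the *$\alpha$-scheme*

$$\pi_i\leftarrow\frac{\sum_jw_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)}.\tag{1.1}$$

We take $\alpha\in[0,1]$. The endpoints are Zermelo's algorithm ($\alpha=1$) and Newman's algorithm ($\alpha=0$). A pass is *synchronous* if all objects are updated together, and *asynchronous* if they are updated one at a time in a fixed order.

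Several rate results are known. Vojnović, Yun and Zhou [11] bound the rate of Zermelo's algorithm using algebraic connectivity, with factors exponential in the range of the log-strengths. Qu et al. [10] use a connection with matrix balancing to obtain a global rate and a sharp asymptotic rate, the latter being an eigenvalue evaluated at the solution. The closest work is that of Han, Lu and Xu [4], who express the local convergence factors of the whole family (1.1) through Jacobian eigenvalues. They analyze these factors for expected BT outcomes. They then compare them with those of data sampled from the model, either with many comparisons per pair or on stochastic block graphs with bounded dynamic range.

Han, Lu and Xu also report an observation that their theory does not cover [4, Section 6.2]. On real data, the convergence factors of $\mathbf W$ nearly coincide with those of the *fitted table* $\overline w_{ij}=m_{ij}\widehat\pi_i/(\widehat\pi_i+\widehat\pi_j)$. They attribute this partly to the closeness of the two tables.

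The two tables have something else in common: they have the same scores, and hence the same likelihood function. Zermelo's algorithm cannot distinguish them, whereas (1.1) can when $\alpha<1$. This suggests a question that, to our knowledge, has not been considered.

> *How much can the speed of Newman's scheme vary among tables with the same likelihood?*

**Contributions.** We answer this question for local convergence. Speed is measured by the number $t(\alpha)$ of asynchronous passes needed to halve the linearized error. We also give corresponding results for the convergence factors of [4].

1. *General designs.* Beyond the likelihood, the outcomes enter the Jacobian only through one goodness-of-fit statistic per object (Lemma 2.1). This yields upper and lower bounds on $t(\alpha)$ that hold for every update ordering (Theorem 3.1).

2. *Nearly complete designs.* Suppose each pair meets at most $L$ times and each object misses at most $\Delta$ opponents. Then all tables with the same likelihood have the same $t(\alpha)$ up to a factor $(2L)^{O(\Delta+1)}$, independently of $n$ and of the strengths (Theorem 4.3). The exponent has the right order, and the dependence on $L$ cannot be dropped even when $\Delta=0$ (Section 6).

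3. *Round-robin tournaments.* When each pair meets once, $t(\alpha)$ is given up to absolute constants by an explicit function of the sorted scores (Theorem 5.3). The formula involves neither the MLE nor an eigenvalue. It determines the order of the worst case and of the largest possible gain of Newman's algorithm over Zermelo's.

**Organization.** Section 2 sets up the linearization. Sections 3, 4 and 5 treat general, nearly complete and round-robin designs. Section 6 gives the examples that establish sharpness, and Section 7 concludes.

**Notation.** For a positive vector $\mu$, let $\|x\|_\mu^2=\sum_i\mu_ix_i^2$ and $\operatorname{Var}_\mu(x)=\min_{c}\|x-c\mathbf 1\|_\mu^2$. We write $\sigma(\xi)=1/(1+e^{-\xi})$, $u_i=\log\widehat\pi_i$ and $p_{ij}=\sigma(u_i-u_j)$. A bar marks a quantity computed from the fitted table. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

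## 2 Preliminaries

### 2.1 Tables with the same likelihood

Fix a strongly connected table with nonnegative integer entries and zero diagonal. Let $\mathcal F$ be the set of all nonnegative real tables with the same design and scores. The likelihood equations $s_i=\sum_jm_{ij}p_{ij}$ say that $\overline{\mathbf W}\in\mathcal F$.

The number of wins of a set $S$ over its complement is the total score of $S$ minus the number of games inside $S$. It is therefore constant on $\mathcal F$. For every $\mathbf W\in\mathcal F$ and every nonempty proper subset $S$, we obtain

$$\sum_{i\in S,\,j\notin S}w_{ij}=\sum_{i\in S,\,j\notin S}m_{ij}p_{ij}\ \ge 1.\tag{2.1}$$

In particular, every table in $\mathcal F$ is strongly connected.

The following quantities are also constant on $\mathcal F$:

$$c_{ij}=m_{ij}p_{ij}p_{ji},\qquad h_i=\sum_jc_{ij},\qquad \mathcal E(x)=\sum_{i<j}c_{ij}(x_i-x_j)^2=x^\top\mathbf Hx.$$

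Here $\mathbf C=(c_{ij})$ and $\mathbf H=\operatorname{diag}(h)-\mathbf C$. At the point $\log\pi=u+x$, the log-likelihood falls short of its maximum by $\mathcal E(x)/2+O(\|x\|^3)$. We define the Poincaré constant

$$P(\mu)=\max_{x\text{ nonconstant}}\frac{\operatorname{Var}_\mu(x)}{\mathcal E(x)}.$$

It is increasing in $\mu$. Also $P(h)\ge1/2$, because $\mathcal E(x)\le2\|x-c\mathbf 1\|_h^2$ for all $c$.

### 2.2 Linearizations and residuals

For $\mathbf W\in\mathcal F$, put

$$v_i=\sum_jw_{ij}p_{ji}=\sum_jw_{ji}p_{ij},\qquad b_i=\sum_j\big(w_{ij}p_{ji}^2+w_{ji}p_{ij}^2\big).\tag{2.2}$$

The two expressions for $v_i$ agree by the likelihood equations. The number $b_i$ is the sum of the squared residuals in the games of object $i$. Adding the two expressions and inserting $p_{ij}+p_{ji}=1$ gives $2v_i=h_i+b_i$. Finally, set

$$d_i=(1-\alpha)v_i+\alpha s_i,\qquad \beta_i=2d_i-h_i=b_i+2\alpha(s_i-v_i)\ \ge b_i>0,\tag{2.3}$$

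and $\mathbf D=\operatorname{diag}(d)$. The next lemma rewrites the Jacobians of [4] in logarithmic coordinates.

**Lemma 2.1.** *Label the objects in update order. At the MLE, the Jacobians of a synchronous and an asynchronous pass are*

$$\mathbf J_{\rm sync}=\mathbf I-\mathbf D^{-1}\mathbf H,\qquad \mathbf J_{\rm async}=\mathbf I-\mathbf N^{-1}\mathbf H,\qquad \mathbf N=\mathbf D-\mathbf C_{\mathsf L},$$

*where $\mathbf C_{\mathsf L}$ is the strictly lower triangular part of $\mathbf C$.*

*Proof.* Multiply the denominator in (1.1) by $\pi_i$. The resulting fraction is the factor by which $\pi_i$ changes. Its denominator equals $d_i$ at the MLE. Its numerator minus its denominator is $\partial\Lambda/\partial\log\pi_i=-(\mathbf Hx)_i+O(\|x\|^2)$. The update therefore linearizes to $x_i\leftarrow x_i-(\mathbf Hx)_i/d_i$. Applying these updates simultaneously or in order gives the two formulas. ∎

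**Remark 2.2.** In Rasch analysis, $b_i/h_i$ is called the *infit mean square* of object $i$ [12]. To first order, Newman's algorithm is thus successive over-relaxation with the object-dependent parameters

$$\frac{h_i}{v_i}=\frac{2}{1+b_i/h_i}.$$

The fitted table has $\overline b=h$. Its asynchronous Jacobian at $\alpha=0$ is the Gauss–Seidel matrix of $\mathbf H$, which is also the linearization of exact cyclic coordinate maximization of $\Lambda$. Comparing $\mathbf W$ with $\overline{\mathbf W}$ therefore also compares Newman's closed-form step with exact maximization.

### 2.3 Measures of local convergence

By [4, Theorem 3.1], the synchronous convergence factor is $\rho_{\rm sync}=\max\{\lambda_2(\mathbf J_{\rm sync}),-\lambda_n(\mathbf J_{\rm sync})\}$. By [4, Lemma 4.2], $\mathbf J_{\rm async}$ has the simple eigenvalue $1$, with eigenvector $\mathbf 1$, and its other eigenvalues have maximum modulus $\rho_{\rm async}<1$.

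Since $\mathbf J_{\rm async}$ need not be normal, its eigenvalues do not describe transient behavior. We therefore also use the *halving time*

$$t(\alpha)=\min\big\{k\ge1:\ \mathcal E(\mathbf J_{\rm async}^kx)\le\tfrac14\mathcal E(x)\text{ for all }x\big\}.$$

Normalizing the strengths adds a constant to $x$ and does not affect $\mathcal E$.

## 3 Convergence analysis for general designs

This section reduces the asynchronous problem to quantities that do not involve the update ordering. Let $\theta=\max_ih_i/\beta_i$.

**Theorem 3.1.** *For every $\mathbf W\in\mathcal F$ and every update ordering,*

$$\tfrac14P(\beta)\le t(\alpha)\le4\big(P(d)+\theta\big)+1,\qquad \frac1{1-\rho_{\rm async}}\le2\big(P(d)+\theta+1\big).$$

*Proof.* Put $\mathbf A=\mathbf N-\mathbf N^\top$, so that $2\mathbf N=\operatorname{diag}(\beta)+\mathbf H+\mathbf A$. Let $x'=\mathbf J_{\rm async}x$ and $\delta=x-x'$. Then $\mathbf N\delta=\mathbf Hx$, which gives the classical energy identity of relaxation methods [13]:

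$$\mathcal E(x)-\mathcal E(x')=2\delta^\top\mathbf Hx-\delta^\top\mathbf H\delta=\|\delta\|_\beta^2.\tag{3.1}$$

Write $x^{(k)}=\mathbf J_{\rm async}^kx^{(0)}$.

For the lower bound, choose $x^{(0)}$ with $\mathcal E(x^{(0)})=1$ and $\operatorname{Var}_\beta(x^{(0)})=P(\beta)$, and let $t=t(\alpha)$. By (3.1) and Cauchy–Schwarz, $\|x^{(0)}-x^{(t)}\|_\beta\le\sqrt t$. Also $\operatorname{Var}_\beta(x^{(t)})\le P(\beta)/4$. Hence $\sqrt{P(\beta)}\le\sqrt t+\sqrt{P(\beta)}/2$, as required.

For the upper bounds, let $\omega=\mathbf N^\top\mathbf 1$, that is,

$$\omega_j=d_j-\sum_{i>j}c_{ij}=\frac12\Big(\beta_j+\sum_{i<j}c_{ij}-\sum_{i>j}c_{ij}\Big).$$

Since $h\le2d$, we have $|\omega_j|\le d_j$. Moreover, $\sum_j\omega_j=\frac12\sum_j\beta_j>0$ and $\omega^\top\delta=\mathbf 1^\top\mathbf Hx=0$. Thus $V=\{x:\omega^\top x=0\}$ is an invariant complement of the constants, and iterates starting in $V$ tend to zero.

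Define $\Phi(x)=\sum_j\omega_jx_j^2$ and $y=(x+x')/2$. From $2\mathbf Hy=(\operatorname{diag}(\beta)+\mathbf A)\delta$ and the formula for $\omega$, we get

$$2\mathcal E(y)=\sum_j\beta_jy_j\delta_j+\sum_{i<j}c_{ij}(y_i\delta_j-y_j\delta_i),$$

$$\Phi(x)-\Phi(x')=\sum_j\beta_jy_j\delta_j+\sum_{i<j}c_{ij}(y_j\delta_j-y_i\delta_i).$$

The first right-hand side minus the second is

$$\sum_{i<j}c_{ij}(y_i-y_j)(\delta_i+\delta_j)\le\mathcal E(y)+\frac14\sum_{i<j}c_{ij}(\delta_i+\delta_j)^2.$$

By (3.1), we also have $\mathcal E(x')\le\frac12(\mathcal E(x)+\mathcal E(x'))=\mathcal E(y)+\frac14\mathcal E(\delta)$. Together these give

$$\mathcal E(x')\le\Phi(x)-\Phi(x')+\tfrac12\|\delta\|_h^2.\tag{3.2}$$

We may assume $x^{(0)}\in V$. Then $\Phi(x^{(0)})\le\Phi(x^{(0)}-c\mathbf 1)\le\|x^{(0)}-c\mathbf 1\|_d^2$ for every $c$. Summing (3.2), and using $\|\delta\|_h^2\le\theta\|\delta\|_\beta^2$ and (3.1), yields

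$$\sum_{k\ge1}\mathcal E(x^{(k)})\le\big(P(d)+\theta\big)\,\mathcal E(x^{(0)}).$$

The terms on the left are nonincreasing, which proves the bound on $t(\alpha)$. Applying the inequality to the real and imaginary parts of an eigenvector gives $\rho_{\rm async}^2/(1-\rho_{\rm async}^2)\le P(d)+\theta$. This implies the last claim. ∎

To bound $\rho_{\rm async}$ from below we use a theorem of Kahan [5]: every complex $n\times n$ matrix $\mathbf Z$ with real spectrum satisfies $\|\mathbf Z-\mathbf Z^*\|_2\le(\log_2n+0.038)\|\mathbf Z+\mathbf Z^*\|_2$.

**Proposition 3.2.** *With $\gamma=\sum_id_i/\sum_i\beta_i$,*

$$P(\beta)\le\frac2{1-\rho_{\rm async}}+12\,\gamma\sqrt{P(d)}\,\log_2(2n).$$

*Proof.* Let $x\in V$, and let $c$ be its $d$-weighted mean. Then $|c|\sum_j\omega_j\le\sum_jd_j|x_j-c|$, so $\|c\mathbf 1\|_d\le2\gamma\|x-c\mathbf 1\|_d$. Since $h\le2d$ and $\gamma\ge1/2$, it follows that $\|x\|_h\le6\gamma\sqrt{P(d)\mathcal E(x)}$.

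Give $V$ the inner product $x^\top\mathbf Hy$, and let $\mathbf X=(\mathbf I-\mathbf J_{\rm async})^{-1}$ on $V$. Its bilinear form is $x^\top\mathbf H\mathbf Xy=x^\top\mathbf Ny$. The self-adjoint part of $\mathbf X$ therefore has norm at least $P(\beta)/2$. The skew part has the form $\frac12x^\top\mathbf Ay$, and

$$|x^\top\mathbf Ay|=\Big|\sum_{i<j}c_{ij}\big[(x_i-x_j)y_j-x_j(y_i-y_j)\big]\Big|\le\sqrt{\mathcal E(x)}\,\|y\|_h+\|x\|_h\sqrt{\mathcal E(y)}.$$

So the skew part has norm at most $6\gamma\sqrt{P(d)}$.

In a Schur basis for $\mathbf X$, let $\mathbf R$ be the real part of the diagonal of $\mathbf X$. Then $\|\mathbf R\|_2\le1/(1-\rho_{\rm async})$. The matrix $\mathrm i(\mathbf X-\mathbf R)$ has real spectrum, so Kahan's theorem gives

$$\big\|\tfrac12(\mathbf X+\mathbf X^*)-\mathbf R\big\|_2\le6\gamma\sqrt{P(d)}\log_2(2n).$$

The triangle inequality completes the proof. ∎

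## 4 Convergence analysis for nearly complete designs

**Assumption 1.** For integers $L\ge1$ and $\Delta\ge0$, all $m_{ij}\le L$, and for each $i$ at most $\Delta$ indices $j\ne i$ have $m_{ij}=0$.

In this section, $X\lesssim Y$ means $X\le(2L)^{C_0(\Delta+1)}Y$ for an absolute constant $C_0$, which may change from line to line. We write $X\asymp Y$ when both directions hold. Our aim is to show that the speed is governed by

$$T_\alpha=P(h+\alpha s),$$

which depends only on the likelihood. Assumption 1 does not bound the individual ratios $b_i/h_i$. We will instead show that $h$ controls $v$, and $b$ controls $h$, after averaging over objects of similar strength.

### 4.1 Comparison with an exponential kernel

From now on, label the objects so that $u_1\le\dots\le u_n$. The update ordering remains arbitrary. Define

$$K_{ij}=e^{-|u_i-u_j|},\qquad z(\xi)=\sum_je^{-|\xi-u_j|},\qquad z_i=z(u_i),$$

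$$\mathcal E_0(x)=\sum_{i<j}K_{ij}(x_i-x_j)^2=\|x\|_z^2-x^\top\mathbf Kx.$$

We have $m_{ij}K_{ij}/4\le c_{ij}\le m_{ij}K_{ij}$, and $K_{ij}/2\le p_{ij}\le K_{ij}$ for $i<j$. Put

$$z_i^-=\sum_{j\le i}K_{ij},\qquad z_i^+=\sum_{j\ge i}K_{ij},\qquad Y_k=\sum_{i\le k<j}K_{ij}=z_k^-z_{k+1}^+K_{k,k+1}.$$

For $\xi\in[u_k,u_{k+1}]$, the two partial sums of $z(\xi)$ over $j\le k$ and $j>k$ have product $Y_k$. With (2.1), this gives

$$1\le\sum_{i\le k<j}w_{ij}\le LY_k\le\tfrac L4z(\xi)^2\qquad(1\le k<n,\ \ u_k\le\xi\le u_{k+1}).\tag{4.1}$$

**Lemma 4.1.** *Under Assumption 1, $h_i\asymp z_i$ for all $i$, and $\mathcal E(x)\asymp\mathcal E_0(x)$ for all $x$.*

*Proof.* Clearly $h_i\le Lz_i$ and $\mathcal E\le L\mathcal E_0$. For the converse inequalities, we first bound the gaps $a_j=u_{j+1}-u_j$.

By (4.1), $a_j\le\log L+z_j^-+z_{j+1}^+$. The recurrences $z_{j+1}^-=1+e^{-a_j}z_j^-$ and $z_j^+=1+e^{-a_j}z_{j+1}^+$ give

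$$(1-e^{-a_j})(z_j^-+z_{j+1}^+)=2+(z_j^--z_{j+1}^-)+(z_{j+1}^+-z_j^+).$$

Either $a_j\le1$ or $1-e^{-a_j}\ge1/2$. In both cases, $a_j$ is at most $1+\log L$ plus twice the last expression. Telescoping yields

$$u_k-u_i\le(k-i)(5+\log L)+2(z_i+z_k)\qquad(i\le k).\tag{4.2}$$

Let $r=2\Delta+2$. If $n\le r$, then $z_i\le r$, and (4.2) shows that all $K_{ij}\gtrsim1$. Both claims then follow because the comparison graph is connected and has at most $r$ vertices. So assume $n>r$.

For a set $S$ with $|S|\le r$, put $z_i^S=\sum_{j\notin S}K_{ij}$. We claim that $z_i^S\gtrsim1$. Suppose $z_i^S<1$. Some index lies outside $S$, and by symmetry we may assume it exceeds $i$. Then there is $k\ge i$ with $z_i^S,\dots,z_k^S<1\le z_{k+1}^S$. The indices $i,\dots,k$ belong to $S$, so $k-i<r$. Also $z_i,z_k\le r+1$, so (4.2) gives $K_{ik}\gtrsim1$. By (4.1),

$$1\le Lz_kz_{k+1}K_{k,k+1}\le L(r+1)^2K_{k,k+1}z_{k+1}^S.$$

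Hence $z_i^S\ge K_{ik}K_{k,k+1}z_{k+1}^S\gtrsim1$, proving the claim.

Taking $S=\{j:m_{ij}=0\}$ gives $z_i\le r+z_i^S\lesssim z_i^S\le4h_i$.

Now let $i\ne j$ be a pair that was not compared, and take $S=\{k:m_{ik}m_{jk}=0\}$. Since $K_{ij}K_{ik}\le\min\{K_{ik},K_{jk}\}$,

$$z_i^S\,K_{ij}(x_i-x_j)^2\le8\sum_k\big[c_{ik}(x_i-x_k)^2+c_{jk}(x_j-x_k)^2\big].$$

Over all such pairs, the right-hand sides sum to at most $16\Delta\,\mathcal E(x)$. The compared pairs contribute at most $4\mathcal E(x)$ to $\mathcal E_0(x)$. Thus $\mathcal E_0\lesssim\mathcal E$. ∎

### 4.2 Control of the residuals

On the Sobolev space $H^1(\mathbb R)$, let $\langle\varphi,\psi\rangle=\frac12\int(\varphi\psi+\varphi'\psi')$. Integration by parts gives the standard reproducing property $\langle e^{-|\cdot-\xi|},\psi\rangle=\psi(\xi)$. To $x\in\mathbb R^n$ we associate

$$f_x(\xi)=\sum_jx_je^{-|\xi-u_j|},\qquad\text{so that}\qquad\langle f_x,f_x\rangle=x^\top\mathbf Kx\le\|x\|_z^2.\tag{4.3}$$

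**Lemma 4.2.** *Under Assumption 1, every $\mathbf W\in\mathcal F$ satisfies the following, for all $i$ and $x$.*

*(a) $v_i\lesssim T_0h_i$ and $h_i\lesssim T_0b_i$.*

*(b) $\|x\|_v^2\lesssim\|x\|_h^2+T_0\,\mathcal E(x)$.*

*(c) $\|x\|_h^2\lesssim\|x\|_b^2+\mathcal E(x)$.*

*Proof.* (a) Let $s_i'=\sum_jw_{ji}$ be the number of losses of $i$. By (2.2) and Cauchy–Schwarz,

$$v_i\le\min\{s_i,s_i'\},\qquad h_i^2/4\le v_i^2\le b_i\min\{s_i,s_i'\}.$$

It therefore suffices to prove $\min\{s_i,s_i'\}\lesssim T_0z_i$.

One of $\sum_{j<i}z_j$ and $\sum_{j>i}z_j$ is at most half of $\sum_jz_j$. Suppose it is the first. We will bound $s_i$; in the other case the mirror argument bounds $s_i'$.

Let $\xi<u_i$ differ from all the $u_j$, and let $k=\#\{j:u_j<\xi\}$. By Lemma 4.1, $\operatorname{Var}_z\lesssim T_0\mathcal E_0$. Applying this to the indicator of $\{1,\dots,k\}$ and using (4.1), we get $\sum_{j\le k}z_j\lesssim T_0z(\xi)^2$.

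The function $z$ satisfies $|z'|\le z$. It also satisfies $z''=z$ away from the $u_j$, and each $u_j$ contributes a jump of $-2$ to $z'$. Integrating by parts,

$$G(\xi):=\int_{-\infty}^\xi z^2\le\int_{-\infty}^\xi(z^2+z'^2)=z(\xi)z'(\xi)+2\sum_{j\le k}z_j\lesssim T_0z(\xi)^2.$$

By continuity, $G(\xi)\lesssim T_0z(\xi)^2$ for all $\xi\le u_i$. On this range $z=G'/z\lesssim\sqrt{T_0}\,G'/\sqrt G$, and so

$$\int_{-\infty}^{u_i}z\lesssim\sqrt{T_0G(u_i)}\lesssim T_0z_i.$$

Finally, $p_{ij}\le\min\{1,e^{u_i-u_j}\}\le\int_{-\infty}^{u_i}e^{-|\xi-u_j|}\,d\xi$. Hence $s_i=\sum_jm_{ij}p_{ij}\le L\int_{-\infty}^{u_i}z\lesssim T_0z_i$.

(b) Let $y_i=f_x(u_i)/z_i$, a weighted average of the entries of $x$. Jensen's inequality gives $\|x-y\|_z^2\le2\mathcal E_0(x)$. By (a), $\|x-y\|_v^2\lesssim T_0\mathcal E(x)$. It remains to bound $\|y\|_v$.

For an integer $\nu$, let $I_\nu=\{i:\nu-1\le u_i<\nu\}$. Then $|I_\nu|\le e\,z(\nu)$, and $z_i\asymp z(\nu)$ for $i\in I_\nu$. Split the sum

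$$\sum_{i\in I_\nu}v_i=\sum_{i\in I_\nu}\sum_jw_{ij}p_{ji}$$

according to the position of $u_j$. If $u_j<\nu$, then $p_{ji}\le eK_{ij}$, so these terms total at most $eL\sum_{i\in I_\nu}z_i\lesssim z(\nu)^2$. The terms with $u_j\ge\nu$ total at most $Lz(\nu)^2/4$, by (4.1). Consequently,

$$\sum_{i\in I_\nu}v_iy_i^2\lesssim\max_{[\nu-1,\nu]}f_x^2\le2\int_{\nu-1}^\nu(f_x^2+f_x'^2).$$

Summing over $\nu$ and using (4.3), we get $\|y\|_v^2\lesssim\|x\|_z^2\lesssim\|x\|_h^2$.

(c) Since $m_{ij}\min\{p_{ij},p_{ji}\}^2=c_{ij}K_{ij}$, we have $b_i\ge\sum_jc_{ij}K_{ij}$. For $\varepsilon>0$, separating the cases $K_{ij}\ge\varepsilon^2$ and $K_{ij}<\varepsilon^2$ gives

$$c_{ij}\le\varepsilon^{-2}c_{ij}K_{ij}+L\varepsilon K_{ij}^{1/2}.$$

The Fourier transforms of $e^{-|\xi|/2}$ and $e^{-|\xi|}$ are $4/(1+4\eta^2)$ and $2/(1+\eta^2)$. Therefore the matrix with entries $2K_{ij}-K_{ij}^{1/2}$ is positive semidefinite. It follows that

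$$\|x\|_h^2\le\mathcal E(x)+\sum_{i,j}c_{ij}|x_i||x_j|\le\mathcal E(x)+\varepsilon^{-2}\|x\|_b^2+2L\varepsilon\|x\|_z^2.$$

By Lemma 4.1, we can choose $\varepsilon\gtrsim1$ so that the last term is at most $\frac12\|x\|_h^2$. ∎

### 4.3 Variation of the convergence speed

**Theorem 4.3.** *Let Assumption 1 hold. For every $\mathbf W\in\mathcal F$, every $\alpha\in[0,1]$ and every update ordering,*

$$t(\alpha)\asymp T_\alpha\asymp\frac1{1-\lambda_2(\mathbf J_{\rm sync})},\qquad\frac1{1-\rho_{\rm async}}\lesssim T_\alpha\lesssim\frac1{1-\rho_{\rm async}}+\log^2n.$$

*In particular, the halving times of any two tables in $\mathcal F$, under any two orderings, differ by a factor of at most $(2L)^{C_0(\Delta+1)}$.*

*Proof.* Let $\mu=h+\alpha s$, and note that $T_\alpha\ge T_0\ge1/2$. Since $d\le v+\alpha s$, Lemma 4.2(b) gives $\|x\|_d^2\lesssim\|x\|_\mu^2+T_0\mathcal E(x)$. Applying this to $x-c\mathbf 1$ shows that $P(d)\lesssim T_\alpha$. Lemma 4.2(a) gives $\theta\lesssim T_\alpha$.

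In the other direction, (2.3) and $2v=h+b$ imply $\mu\le\frac32h+\frac12\beta$. By Lemma 4.2(c),

$$\|x\|_\mu^2\lesssim\|x\|_\beta^2+\mathcal E(x).\tag{4.4}$$

Hence $T_\alpha\lesssim P(\beta)+1\lesssim P(d)$, where the last step uses $2d=h+\beta$.

The Courant–Fischer theorem gives $P(d)=1/(1-\lambda_2(\mathbf J_{\rm sync}))$. Theorem 3.1 and $t(\alpha)\ge1$ now yield every claim except the last inequality.

For that inequality, (4.4) with $x=\mathbf 1$ shows that $\gamma\lesssim1$. Proposition 3.2 then gives $T_\alpha\lesssim(1-\rho_{\rm async})^{-1}+\sqrt{T_\alpha}\log n$, which implies it. ∎

**Remark 4.4.** Taking one of the two tables to be $\overline{\mathbf W}$ gives $t(\alpha)\asymp\overline t(\alpha)$. For bounded $L$ and $\Delta$, agreement up to constants between observed and fitted speeds is therefore forced, and is no evidence that the model fits. By Remark 2.2, Newman's closed-form step is also locally within a constant factor of exact coordinate maximization on all such data.

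## 5 Convergence analysis for round-robin tournaments

Let $m_{ij}=1$ for all $i\ne j$. Then $L=1$ and $\Delta=0$, so all implied constants are absolute. The likelihood equations show that scores and strengths have the same order, so $s_1\le\dots\le s_n$. Define

$$\ell_k=\sum_{i\le k}s_i-\binom k2,\qquad g_i=\sqrt{\ell_i}+|\ell_i-\ell_{i-1}|,\qquad r_{jk}=\frac1{\ell_j}+\sum_{i=j+1}^k\frac{g_i}{\ell_{i-1}\ell_i}.$$

The $\ell_k$ are the slacks in Landau's score inequalities [6]. We have $\ell_0=\ell_n=0$. For $1\le k<n$, we have $\ell_k=\sum_{i\le k<j}w_{ij}\ge1$, and $Y_k/2\le\ell_k\le Y_k$ by (2.1). We will show that the convergence time is

$$\boxed{\ \tau_\alpha=\max_{1\le j\le k<n}\ r_{jk}\cdot\min\Big\{\sum_{i\le j}(g_i+\alpha s_i),\ \sum_{i>k}(g_i+\alpha s_i)\Big\}\ }$$

up to constants.

### 5.1 Reduction to a path

Let $R_k=2\int_{u_k}^{u_{k+1}}z^{-2}$ and $R_{jk}=R_j+\dots+R_k$. The next lemma represents $\mathcal E_0$ as the energy of a path with resistances $R_k$, to which object $i$ is attached by a conductance $z_i$.

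**Lemma 5.1.** *For every $x\in\mathbb R^n$,*

$$\mathcal E_0(x)=\min_{y\in\mathbb R^n}\Big\{\|x-y\|_z^2+\sum_{k<n}\frac{(y_{k+1}-y_k)^2}{R_k}\Big\}.$$

*If $R_k=0$, we require $y_{k+1}=y_k$ and omit that term.*

*Proof.* Let $y(\cdot)$ be a bounded Lipschitz function, and put $y_i=y(u_i)$, $\varphi=zy$ and $\psi=zy^2$. Then $z^2y'^2=(\varphi^2+\varphi'^2)-(z\psi+z'\psi')$. By the reproducing property,

$$\frac12\int z^2y'^2=\langle\varphi,\varphi\rangle-\|y\|_z^2,\qquad\langle f_x,\varphi\rangle=\sum_iz_ix_iy_i.$$

Therefore

$$\|x-y\|_z^2+\frac12\int z^2y'^2=\mathcal E_0(x)+\langle\varphi-f_x,\varphi-f_x\rangle.$$

The minimum of the left side is $\mathcal E_0(x)$, attained at $y=f_x/z$. For prescribed values $y_i$, Cauchy–Schwarz shows that the minimum of $\frac12\int z^2y'^2$ is $\sum_k(y_{k+1}-y_k)^2/R_k$. ∎

The parameters of this network can be estimated from the scores.

**Lemma 5.2.** *We have $z_i\asymp g_i$ for all $i$, and $R_{jk}+1/\ell_j+1/\ell_k\asymp r_{jk}$ for $1\le j\le k<n$.*

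*Proof.* Put $a^+=\sum_{j>i}p_{ij}$ and $a^-=\sum_{j<i}p_{ji}$. Then $(z_i^\pm-1)/2\le a^\pm\le z_i^\pm-1$ and $\ell_i-\ell_{i-1}=a^+-a^-$. With $Y_0=Y_n=0$, we also have

$$Y_i=z_i^-(z_i^+-1),\qquad Y_{i-1}=(z_i^--1)z_i^+.\tag{5.1}$$

Thus $g_i\le2z_i$ and $a^+a^-\le2\ell_i$. Since $g_i\ge1$,

$$z_i\le1+2(a^++a^-)\le1+2|a^+-a^-|+4\sqrt{a^+a^-}\lesssim g_i.$$

For the second claim, on $[u_i,u_{i+1}]$ write $z=z^-+z^+$, where $z^-$ collects the terms with index at most $i$. Then $z^-z^+=Y_i$, and direct differentiation gives

$$\frac2{z^2}=\Big(\frac{z^+-z^-}{2Y_iz}\Big)'=\Big(\frac1{2z}\Big[\frac1{z^-}-\frac1{z^+}\Big]\Big)'.$$

Integrate over the intervals $i=j,\dots,k$. The two outer boundary terms have absolute values at most $1/(2\ell_j)$ and $1/(2\ell_k)$. At an inner point $u_i$, the pair $(z^-,z^+)$ changes from $(z_i^--1,z_i^+)$ to $(z_i^-,z_i^+-1)$. By (5.1), this point contributes

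$$\frac{z_i^-(z_i^--1)+z_i^+(z_i^+-1)}{2z_iY_{i-1}Y_i}.$$

The numerator lies between $(z_i^2-1)/2$ and $z_i^2$, and $z_i\ge2$ by (4.1). So the contribution is $\asymp g_i/(\ell_{i-1}\ell_i)$. This proves $R_{jk}+1/\ell_j+1/\ell_k\asymp r_{jk}+1/\ell_k$. Finally, $g_i\ge|\ell_i-\ell_{i-1}|$ gives $1/\ell_k\le r_{jk}$ by telescoping. ∎

### 5.2 Convergence time in terms of the scores

We use the discrete Hardy inequality of Muckenhoupt and Miclo [7, 8]. For positive weights $\mu$, any index $o$ and any vector $y$,

$$\sum_{i>o}\mu_i(y_i-y_o)^2\le4\max_{o\le k<n}\Big(R_{ok}\sum_{i>k}\mu_i\Big)\sum_{o\le k<n}\frac{(y_{k+1}-y_k)^2}{R_k}.\tag{5.2}$$

Zero resistances are covered by continuity. As in [7], we apply it on both sides of a median.

**Theorem 5.3.** *For every strongly connected round-robin tournament, every $\alpha\in[0,1]$ and every update ordering,*

$$t(\alpha)\asymp T_\alpha\asymp\tau_\alpha,\qquad\frac1{1-\rho_{\rm async}}\lesssim\tau_\alpha\lesssim\frac1{1-\rho_{\rm async}}+\log^2n,$$

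*with absolute constants. The same holds for every table in $\mathcal F$.*

*Proof.* Now put $\mu=g+\alpha s$ and $Q=\max_x\operatorname{Var}_\mu(x)/\mathcal E_0(x)$. Lemmas 4.1 and 5.2 give $T_\alpha\asymp Q$. By Theorem 4.3, it suffices to show that $Q\asymp\tau_\alpha$.

*Lower bound.* Fix $j\le k$. If $x_i=0$ for $i\le j$ and $x_i=1$ for $i>k$, then

$$\operatorname{Var}_\mu(x)\ge\frac12\min\Big\{\sum_{i\le j}\mu_i,\ \sum_{i>k}\mu_i\Big\}.$$

The indicators of $\{i>j\}$ and $\{i>k\}$ have $\mathcal E_0$ at most $2\ell_j$ and $2\ell_k$. If $R_{jk}>0$, the vector with increments $R_i/R_{jk}$ for $j\le i\le k$ has $\mathcal E_0\le1/R_{jk}$, by Lemma 5.1. These three test vectors and Lemma 5.2 give $Q\gtrsim\tau_\alpha$.

*Upper bound.* Let $y$ attain the minimum in Lemma 5.1. Choose $o$ so that $\sum_{i<o}\mu_i$ and $\sum_{i>o}\mu_i$ are each at most half of the total. For $k\ge o$ we then have $\sum_{i>k}\mu_i\le\sum_{i\le o}\mu_i$. By Lemma 5.2, the maximum in (5.2) is $\lesssim\tau_\alpha$. The same argument applies to the left of $o$. Hence $\operatorname{Var}_\mu(y)\lesssim\tau_\alpha\mathcal E_0(x)$.

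Since $\|x-y\|_z^2\le\mathcal E_0(x)$, it remains to prove $\mu_i\lesssim\tau_\alpha z_i$. The choice $j=k=1$ shows that $\tau_\alpha\ge1$, because $g_1\ge\ell_1$ and $\sum_{i>1}g_i\ge\ell_1$. As $s_i\le i-1+z_i$, we only need $\alpha(i-1)\lesssim\tau_\alpha z_i$ for $i\ge3$.

Put $q=\min\{i-1,n-i+1\}$. By (5.1), $\ell_{i-1}\le qz_i$. The first $i-1$ scores sum to at least $\binom{i-1}2\ge q(i-1)/4$. Each remaining score is at least $(i-1)/2$, so those scores sum to at least $q(i-1)/2$. Taking $j=k=i-1$ gives $\tau_\alpha\ge\alpha(i-1)/(4z_i)$. ∎

**Corollary 5.4.** *Consider strongly connected round-robin tournaments on $n$ objects, with any update ordering.*

*(a) Always $t(0)\lesssim t(1)\lesssim n\,t(0)$, and the factor $n$ is attained.*

*(b) For each $\alpha\in[0,1]$, the largest value of $t(\alpha)$ is of order $n^3$.*

*Proof.* (a) Since $g_i\ge1$ and $s_i\le n-1$, we have $\tau_0\le\tau_1\le n\tau_0$. Now let the larger index win every game, except that $1$ beats $n$. Then $\ell_k=1$ for $1\le k<n$, so $1\le g_i\le2$ and $r_{jk}=k-j+1$. Since $s_i\asymp i$, we get $\tau_0\asymp n^2$ and $\tau_1\asymp n^3$.

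(b) We have $g_i+\alpha s_i\le3n$ and $g_i/(\ell_{i-1}\ell_i)\le2$, so $\tau_\alpha\lesssim n^3$.

For the lower bound, let $n$ be large and choose an odd $q\in[n/4,n/3]$. Let the first $q$ objects form a regular tournament among themselves, and likewise the last $q$. In all other games let the larger index win, except that $q$ beats $n-q+1$. The resulting tournament is strongly connected, and its scores are sorted. We have $\ell_k=1$ for $q\le k\le n-q$, so $r_{q,n-q}\ge n/3$. For $i\le q$, both $\ell_i$ and $\ell_{n-i}$ are at least $i(q-i)/2$. Each end block therefore has $\sum g_i\gtrsim n^2$, and $\tau_\alpha\ge\tau_0\gtrsim n^3$. ∎

In the tournament used for (a), all $z_i\asymp1$, so the log-strengths spread over a range of order $n$. Bounds that are exponential in this range, such as those of [11], are exponential in $n$ there. The true orders are $n^2$ for Newman's algorithm and $n^3$ for Zermelo's.

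For synchronous updates, the smallest eigenvalue must also be controlled. Call a game an *upset* if the winner's score is no larger than the loser's.

**Corollary 5.5.** *If every object of a strongly connected round-robin tournament takes part in at least two upsets, then $1-\rho_{\rm sync}\asymp1/\tau_\alpha$ for all $\alpha\in[0,1]$.*

*Proof.* The matrix $\mathbf C+\frac14\mathbf I$ has entries $\int_0^\infty\xi\,\widehat\pi_ie^{-\widehat\pi_i\xi}\,\widehat\pi_je^{-\widehat\pi_j\xi}\,d\xi$, so it is positive semidefinite. Each upset adds at least $1/4$ to $b_i$ for both participants, so $\beta_i\ge1/2$. Hence

$$2\mathbf D-\mathbf H=\operatorname{diag}(\beta)+\mathbf C\succeq\tfrac12\operatorname{diag}(\beta).$$

It follows that $1+\lambda_n(\mathbf J_{\rm sync})\ge\min_i\beta_i/(2d_i)=1/(1+\theta)\gtrsim1/\tau_\alpha$. Theorems 4.3 and 5.3 give $1-\lambda_2(\mathbf J_{\rm sync})\asymp1/\tau_\alpha$. ∎

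## 6 Examples

The following examples show that neither restriction in Assumption 1 can be removed. Both use $\alpha=0$, so that $d=v$ and $\beta=b$. For the fitted table, Theorem 3.1 reads $P(h)/4\le\overline t(0)\le4P(h)+5$.

**Example 1 (exponentially slower than the fitted table).** Fix $L,k\ge1$. Take tiers $-k,\dots,k$, each of three objects. Every object in tier $j$ beats every object in tier $j-1$ exactly $L$ times. One further object $*$ beats each object of the top tier once and loses once to each object of the bottom tier. There are no other games. The table is strongly connected and satisfies Assumption 1 with $\Delta=6k$.

Let $a>0$ solve $3L\sigma(-a)=\sigma(ka)$, and put $p=\sigma(ka)$. Setting $u=ja$ on tier $j$ and $u_*=0$ makes the two expressions for each $v_i$ in (2.2) equal, so this is the MLE. Moreover, $e^a>3L-1\ge2L$.

We have $h_*=6p(1-p)$ and $b_*=6p^2\le\sum_{i\ne*}b_i$. Testing $P(b)$ on the indicator of $*$ gives

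$$t(0)\ge\frac{P(b)}4\ge\frac{b_*}{8h_*}=\frac{e^{ka}}8\ge\frac{(2L)^k}8.$$

On the other hand, each edge between tiers has $c_{ij}=p\,\sigma(a)/3\in[\frac1{12},\frac13]$. Fix an object $o$ in the top tier. Every tier object $i$ has $h_i\le3$ and is joined to $o$ by at most $2k$ such edges, so $(x_i-x_o)^2\le24k\,\mathcal E(x)$. Also $h_*(x_*-x_o)^2\le6\mathcal E(x)$. Hence $P(h)=O(k^2)$. For every ordering,

$$\frac{t(0)}{\overline t(0)}\ge c_0\,\frac{(2L)^{\Delta/6}}{\Delta^2}$$

with an absolute constant $c_0>0$. The exponent in Theorem 4.3 thus has the right order.

The matrix $\mathbf W-\overline{\mathbf W}$ has at most six nonzero entries in each row and column, all of modulus at most $1$. Since $\|\mathbf W\|_2\ge3L$, the relative error $\|\mathbf W-\overline{\mathbf W}\|_2/\|\mathbf W\|_2$ is at most $2/L$. A small relative error therefore does not by itself make the fitted number of passes reliable.

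**Example 2 (quadratically faster than the fitted table).** Let every pair meet $L$ times, so $\Delta=0$. The larger index wins every game, except for one game that $1$ wins against $n$. Fix $n$, update in the order $1,\dots,n$, and let $L\to\infty$.

By (2.1), $L\sum_{i\le k<j}p_{ij}=1$ for each $1\le k<n$. Thus $p_{k,k+1}\le1/L$, which forces $p_{ij}=O(L^{-2})$ for $j\ge i+2$. It follows that $Lp_{k,k+1}\to1$. Consequently $v_i\to1$, $c_{i,i+1}\to1$, and $c_{ij}\to0$ for $|i-j|\ge2$. The linearized updates converge to

$$x_1\leftarrow x_2,\qquad x_i\leftarrow x_{i-1}+x_{i+1}-x_i\quad(1<i<n),\qquad x_n\leftarrow x_{n-1}.$$

Consider the differences $\zeta_i=x_{i+1}-x_i$. Each end update sets the adjacent difference to zero, and each inner update swaps the two adjacent differences. A pass therefore acts as

$$(\zeta_1,\dots,\zeta_{n-1})\mapsto(\zeta_2,\dots,\zeta_{n-1},0).$$

The $(n-1)$st power of this map is zero, and $\mathcal E(x)\to\sum_i\zeta_i^2$. Hence $\rho_{\rm async}\to0$, and $t(0)\le n-1$ for large $L$.

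In contrast, the test vector $x_i=i$ gives $\liminf_{L\to\infty} P(h)\ge n(n+1)/12$. So $\overline t(0)\ge n^2/48$ for large $L$. On these data, Newman's algorithm is locally faster than exact coordinate maximization by a factor of order at least $n$.

## 7 Conclusion

Newman's scheme depends on the outcomes beyond their sufficient statistic, and locally it does so through the infit of each object. On nearly complete designs with boundedly many games per pair, this changes the halving time by at most a constant factor. For round-robin tournaments, the halving time can be read from the scores up to absolute constants. On other designs, the observed table can be exponentially slower, or quadratically faster, than the fitted table with the same likelihood.

All results here concern the linearized iteration, and the constants have not been optimized. We do not know whether the $\log^2n$ term in the bound for $\rho_{\rm async}$ is necessary. It does not appear in the results for the halving time.
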